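# ON THE BOUNDEDNESS OF PIECEWISE LINEAR-QUADRATIC OPTIMAL CONTROLS UNDER TIME-INVARIANT CONSTRAINTS THAT DO NOT FORCE CHATTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that optimal controls in convex piecewise linear-quadratic problems are essentially bounded when the cost is coercive and all constraints involving the state are replaced by finite penalties. Here the constraints are enforced exactly. They may include polyhedral endpoint constraints and any number of mixed constraints and state constraints of any order. Where exact path constraints act, the system and constraint matrices are taken to be constant, the right-hand sides analytic, and the cost coercive in the control and Lipschitzian in time. Optimal controls are then essentially bounded, provided that the set of constraints active for *every* feasible process is a step function of time. No Slater condition, rank condition or normal multiplier is needed. With a single control or a single path constraint the proviso can be dropped. An example with constant data shows that in general it cannot.

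## 1. Introduction

The piecewise linear-quadratic model of Rockafellar [1] lets a linear inequality on states and controls be either penalized or enforced. Its existence theory is set in $\mathcal L^1$. In [2] the optimal controls were shown to lie in $\mathcal L^\infty$, under hypotheses that exclude every enforced constraint on the state, even a prescribed terminal point. The proof reads the bound off the optimality conditions, and so depends on having a bounded adjoint trajectory.

The later results known to us on state constraints also rest on multipliers or on rank conditions. Adjoint arcs of bounded variation for convex problems go back to [3]. Frankowska and Marchini [4] and Cannarsa, Frankowska and Marchini [5] obtain Lipschitzian trajectories for nonlinear systems from constraint qualifications that make the maximum principle normal. Hager [6], for first-order constraints, and Bonnans [7], for arbitrary order, obtain Lipschitzian controls under linear independence conditions. Such hypotheses can fail in ordinary models. An endpoint may lie at a corner formed by higher-order constraints, or on the boundary of the reachable set.

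We prove boundedness without multipliers for coercive problems with constant system and constraint matrices, analytic right-hand sides and Lipschitzian cost coefficients. In this class an optimal control can be unbounded only if the constraints *force chattering*, meaning that the set of inequalities which all feasible processes must keep active is not a step function of time. The theorem is stated so as to contain the boundedness theorem of [2]. We also show that forced chattering can produce an unbounded optimal control, and a gap between the $\mathcal L^1$ and $\mathcal L^\infty$ values, even when all data are constant and the running cost is $\frac12|u|^2$.

The proof starts from the classical device of comparing a solution with its translates in time. By itself this only prevents averages of the control from growing faster than the logarithm of the time scale. The additional observation is that these averages nearly solve a semialgebraic family of finite-dimensional problems, and semialgebraic functions cannot grow logarithmically.

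## 2. Primal and Dual Problems

For a nonempty polyhedral convex set $V$ and a symmetric positive semidefinite matrix $Q$, let
$$\rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12 v\cdot Qv\}.$$
The effective domain of this convex function is the polar of the cone $\operatorname{rc}V\cap\operatorname{nl}Q$, where rc denotes the recession cone and nl the null space. It is a finite union of polyhedra on each of which $\rho_{V,Q}$ is a polynomial of degree at most two [8, Example 11.18]. Composing each polynomial with the projection onto the affine hull of its polyhedron, we may take it to be convex on the whole space.

With $x\in\mathbb R^n$, $u\in\mathbb R^k$, and $\delta_U$ the indicator of $U$, put
$$f_t(x,u)=p_t\cdot u+\tfrac12u\cdot P_tu-c_t\cdot x+\rho_{V_t,Q_t}(q_t-C_tx-D_tu)+\delta_{U_t}(u).$$
Define $f_e(x,u_e)$ in the same way from endpoint data carrying the subscript $e$. The primal problem of [1] is
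$$(\mathcal P^1)\qquad\begin{aligned}&\text{minimize }\int_{t_0}^{t_1}f_t(x_t,u_t)\,dt+f_e(x_{t_1},u_e)\ \text{ over } u\in\mathcal L^1\text{ and }u_e,\\&\text{where }\dot x_t=A_tx_t+B_tu_t+b_t\text{ a.e.},\quad x_{t_0}=B_eu_e+b_e.\end{aligned}$$
Its dual, with $*$ denoting transposition, is
$$(\mathcal Q^1)\qquad\begin{aligned}&\text{maximize }\int_{t_0}^{t_1}\big[q_t\cdot v_t-\tfrac12v_t\cdot Q_tv_t-b_t\cdot y_t-\rho_{U_t,P_t}(B_t^*y_t+D_t^*v_t-p_t)\big]dt\\&\qquad\quad+q_e\cdot v_e-\tfrac12v_e\cdot Q_ev_e-b_e\cdot y_{t_0}-\rho_{U_e,P_e}(B_e^*y_{t_0}+D_e^*v_e-p_e)\\&\text{over }v\in\mathcal L^1\text{ with }v_t\in V_t\text{ a.e., and }v_e\in V_e,\\&\text{where }-\dot y_t=A_t^*y_t+C_t^*v_t+c_t\text{ a.e.},\quad y_{t_1}=C_e^*v_e+c_e.\end{aligned}$$

We keep the standing assumptions of [1, 2]. The $U$ and $V$ sets are nonempty and polyhedral convex, the $P$ and $Q$ matrices are symmetric and positive semidefinite, and all data are continuous in $t$. Restricting the controls to $\mathcal L^\infty$ gives $(\mathcal P^\infty)$ and $(\mathcal Q^\infty)$. A process $(x,u,u_e)$ is *feasible* if its cost is finite, and optimal processes are understood to be feasible. The letter $K$ denotes constants that may change from line to line.

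The *primal finiteness condition* asks that $\rho_{V_t,Q_t}$ and $\rho_{V_e,Q_e}$ be finite everywhere. The *dual finiteness condition* asks the same of $\rho_{U_t,P_t}$ and $\rho_{U_e,P_e}$.

**Theorem 2.1** (Rockafellar). *(a) Under the dual finiteness condition, $\inf(\mathcal P^1)=\sup(\mathcal Q^1)>-\infty$, and the infimum is attained if a feasible process exists.*

*(b) Under both finiteness conditions, all optimal controls of both problems are essentially bounded, and $\min(\mathcal P^\infty)=\max(\mathcal Q^\infty)$.*

**Proof.** See [1, Thm. 6.3] and [2, Thm. 3.1]. □

Our aim is to dispense with primal finiteness. We distinguish two kinds of nondegenerate closed intervals $I\subset[t_0,t_1]$.

**Definition 2.2.** $I$ is a *penalty interval* if $\rho_{V_t,Q_t}$ and $\rho_{U_t,P_t}$ are finite for $t\in I$, and some feasible process has $u_t$ in the relative interior $\operatorname{ri}U_t$ a.e. on $I$.

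$I$ is a *constraint interval* if, on $I$,

- $A,B,C,D,Q,U,V$ are constant;
- $b_t,q_t$ are real analytic, the ends of $I$ included, and $c_t,p_t,P_t$ are Lipschitzian;
- the following coercivity condition holds for each $t$:
$$d\in\operatorname{rc}U\cap\operatorname{nl}P_t,\quad v\cdot Dd\ge0\ \text{ for all }v\in\operatorname{rc}V\quad\Longrightarrow\quad d=0.\tag{2.1}$$

Condition (2.1) is weaker than dual finiteness. Neither notion requires the endpoint terms to be finite.

On a constraint interval, finiteness of $f_t(x_t,u_t)$ amounts to a system of $m$ inequalities
$$s_t:=Gx_t+Hu_t-g_t\ge0,\tag{2.2}$$
with $G,H$ constant and $g_t$ analytic. We fix such a representation and make no assumption on the rows of $G$ and $H$. Constraint $i$ is *forced* on a measurable set if every feasible process has $s^i_t=0$ a.e. on that set.

**Definition 2.3.** A time $t^*$ in a constraint interval $I$ is *regular from the right* if there is an index set $E$ such that

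(i) the constraints in $E$ are forced on some interval $(t^*,t^*+\delta)\subset I$;

(ii) every interval $(t^*,t^*+\delta')\subset I$ has a subset of positive measure on which some feasible process has $s^i_t>0$ for all $i\notin E$.

Regularity from the left is defined symmetrically.

No uniform margin is required in (ii), and the process may depend on $\delta'$ and have an unbounded control.

**Lemma 2.4.** *Let $I$ be an interval of either kind and let $R>0$. Then $|u|^2\le K(f_t(x,u)+K)$ for $t\in I$ and $|x|\le R$. Also, if $\rho_{V_t,Q_t}$ is finite throughout a closed interval, then $\rho_{V_t,Q_t}(r)\le K(1+|r|^2)$ there, and likewise for $\rho_{U_t,P_t}$.*

**Proof.** Let $v^0_t$ be the point of $V_t$ nearest the origin, which is continuous in $t$. Inserting it in the supremum that defines $\rho$ shows that $f$ is bounded below on bounded sets.

If the first estimate fails, there are $t_j\to t$, $|x_j|\le R$ and $u_j\in U_{t_j}$ with $f_{t_j}(x_j,u_j)<|u_j|^2/j-j$. Then $|u_j|\to\infty$. We may suppose that $u_j/|u_j|\to d$, and $d\in\operatorname{rc}U_t$ by the continuity of $U_t$. Inserting $v^0_{t_j}$ and dividing by $|u_j|^2$ gives $P_td=0$. On a penalty interval this is impossible. On a constraint interval, insert $v^0+\varepsilon|u_j|v$ with $v\in\operatorname{rc}V$ to get $-\varepsilon v\cdot Dd-\frac12\varepsilon^2v\cdot Qv\le0$. Letting $\varepsilon\downarrow0$ contradicts (2.1).

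When $\rho_{V_t,Q_t}$ is finite, the same compactness argument gives $|v|^2\le K(v\cdot Q_tv+K)$ on $V_t$. This yields the second estimate. □

## 3. Reduction to Bounded Controls

The main result has a local and a global form.

**Theorem 3.1.** *Let $t^*$ be a time in a constraint interval that is regular from the right. Then every optimal control of $(\mathcal P^1)$ is essentially bounded on some interval $[t^*,t^*+\varepsilon]$. The corresponding statement holds on the left.*

**Theorem 3.2.** *Suppose that $[t_0,t_1]$ is a finite union of intervals $I$, each of which is either a penalty interval or a constraint interval with one of the following properties.*

*(a) Every subinterval has a subset of positive measure on which some feasible process satisfies strictly all the constraints that are not forced on the whole of $I$.*

*(b) There is no forced chattering: $I$ can be divided into finitely many intervals, on each of which every constraint is either forced, or forced on no subset of positive measure.*

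*(c) There is only one constraint: $m=1$.*

*(d) There is only one control: $k=1$.*

*Then every optimal solution of $(\mathcal P^1)$ has $\bar u\in\mathcal L^\infty$. It therefore solves $(\mathcal P^\infty)$, and its trajectory is Lipschitzian.*

Under both finiteness conditions, $[t_0,t_1]$ is itself a penalty interval, since any bounded measurable selection of $\operatorname{ri}U_t$ is feasible. So the theorem includes the boundedness assertion of Theorem 2.1(b), which we use in treating penalty intervals. It also applies to $(\mathcal Q^1)$ on its own. Indeed, that problem takes the primal form when time is reversed and $(A,B,C,D,b,c,p,q,P,Q,U,V)$ is replaced by $(A^*,C^*,-B^*,-D^*,c,-b,-q,-p,Q,P,V,U)$.

For pure state constraints, (a) holds as soon as one feasible trajectory satisfies them strictly at a dense set of times. Its endpoints may lie anywhere on the boundary.

The hypotheses do not imply that a normal multiplier exists. For instance, steer $\ddot x=u$, $|u|\le1$, from rest at $0$ to rest at $1$ in time $2$, with cost $\frac12\int u^2$. Property (b) holds, and the only feasible control jumps from $1$ to $-1$. A normal multiplier would make it continuous.

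Theorem 3.1 is proved in Sections 4 and 5. Both theorems use the following lemma. Let $\varphi_\sigma(d)$ be the optimal value of $(\mathcal P^1)$ when the state is made to jump by $d$ at time $\sigma$. If $\sigma=t_1$, the jump precedes the evaluation of $f_e$.

**Lemma 3.3.** *Let $(\bar x,\bar u,\bar u_e)$ be optimal, and suppose that $\varphi_\sigma<\infty$ near $0$ in a subspace $\mathcal R$. Then there is $K$ such that, for $a<\sigma$,*
$$\int_a^\sigma f_t(x_t,u_t)\,dt+K|x_\sigma-\bar x_\sigma|\ \ge\ \int_a^\sigma f_t(\bar x_t,\bar u_t)\,dt$$
*whenever $(x,u)$ obeys the differential equation on $[a,\sigma]$, with $x_a=\bar x_a$ and $x_\sigma-\bar x_\sigma\in\mathcal R$. The same holds on $[\sigma,a]$ for $a>\sigma$.*

**Proof.** The function $\varphi_\sigma$ is convex and finite at $0$, which is interior to its domain relative to $\mathcal R$. It thus has a subgradient there, and $\varphi_\sigma(d)\ge\varphi_\sigma(0)-K|d|$ on $\mathcal R$. Apply this to the process obtained by substituting $(x,u)$ for $(\bar x,\bar u)$ between $a$ and $\sigma$. □

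**Proof of Theorem 3.2.** *Penalty intervals.* Let $I=[a,\sigma]$, and let a feasible process have $u^*_t\in\operatorname{ri}U_t$ a.e. on $I$. Let $\Phi_t$ be the transition matrix from $t$ to $\sigma$. Let $\mathcal R$ be the space of vectors $\int_I\Phi_tB_tw_t\,dt$, where $w\in\mathcal L^1$ and $w_t$ is parallel to $\operatorname{aff}U_t$ a.e.

For such a $w$, the sets $\{t:|w_t|\le j,\ u^*_t\pm w_t/j\in U_t\}$ increase to a set of full measure. Truncating to these sets, we find a basis of $\mathcal R$ generated by bounded functions $w$ with $u^*_t\pm w_t\in U_t$. Add a small linear combination of them to $u^*$, and jump back to the original trajectory at $\sigma$. The cost stays finite by Lemma 2.4, so Lemma 3.3 applies.

Hence $\bar u|_I$ minimizes $\int_If_t\,dt+K\|x_\sigma-\bar x_\sigma\|_1$ subject to $x_a=\bar x_a$. This is a problem of the form $(\mathcal P^1)$, with $U_e=\{0\}$ and $V_e=[-K,K]^n$, and it satisfies both finiteness conditions. By Theorem 2.1(b), $\bar u$ is essentially bounded on $I$.

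*Cases (a)–(c).* By compactness and Theorem 3.1, it is enough that each time be regular from each side lying in $I$. In case (a), take for $E$ the constraints forced on $I$.

In case (b), property (a) holds on each piece. Indeed, suppose a feasible process satisfies certain constraints strictly on a set of positive measure. Any further unforced constraint is satisfied strictly by another feasible process on a subset of positive measure. The average of the two processes satisfies all of these constraints strictly on that subset, and we continue by induction.

In case (c), take $E=\{1\}$ if the constraint is forced on a neighborhood of $t^*$ on the side in question, and $E=\emptyset$ otherwise.

*Case (d).* Restrict the problem to $I$, fixing both end states at their optimal values. The restricted problem has the form $(\mathcal P^1)$, and $\bar u|_I$ solves it. Call constraint $i$ *inert* if $H_i=0$ and $G_iA^jB=0$ for all $j\ge0$. Its slack is then analytic and independent of the control, so it is either identically zero or positive a.e.

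Consider one side of a time $t^*$. If all the non-inert slacks $\bar s^i$ are simultaneously positive on sets of positive measure arbitrarily near $t^*$, then $t^*$ is regular from that side for the restricted problem. Theorem 3.1 then applies.

Otherwise, at almost every nearby time some non-inert slack vanishes. For each non-inert $i$ there is a first derivative of $\bar s^i$, of some order $j\ge0$, in which the control appears. It equals a nonzero constant times $\bar u$ plus a bounded function, and the lower derivatives are absolutely continuous. The derivative of an absolutely continuous function vanishes a.e. on the zero set of that function. So this $j$th derivative vanishes a.e. on $\{\bar s^i=0\}$, and $\bar u$ is essentially bounded on that set. Compactness completes the proof. □

**Corollary 3.4.** *Suppose that $(\mathcal P^1)$ has a feasible process and satisfies the dual finiteness condition and the hypothesis of Theorem 3.2. Then*
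$$-\infty<\min(\mathcal P^\infty)=\sup(\mathcal Q^\infty)<\infty.$$

**Proof.** By Theorems 2.1(a) and 3.2, we need only show that $\sup(\mathcal Q^\infty)\ge\sup(\mathcal Q^1)$. Let $(v,v_e)$ have finite dual value and trajectory $y$. Let $v^j_t=v_t$ where $|v_t|\le j$, and let $v^j_t$ be the continuous selection $v^0_t$ elsewhere. The corresponding trajectories converge uniformly to $y$.

For the bounded control $(1-\theta)v^j+\theta v^0$, the argument of $\rho_{U_t,P_t}$ is
$$(1-\theta)(B_t^*y_t+D_t^*v^j_t-p_t)+\theta r_t,$$
where $r_t$ has a bound independent of $\theta$ once $j$ is large. Use convexity and Lemma 2.4, and let $j\to\infty$ and then $\theta\downarrow0$. The lower limit of the dual values is at least the value of $(v,v_e)$. □

## 4. An Estimate by Averaging

Write $\zeta=(z,w)\in\mathbb R^n\times\mathbb R^k$, and fix a linear map $M:\mathbb R^{n+k}\to\mathbb R^n$. An *arc* is an integrable function $\zeta_t$ with $z$ absolutely continuous and $\dot z_t=M\zeta_t$ a.e.

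Let $L_t(\zeta)\in(0,\infty]$, for $0\le t\le\sigma$, be Borel in $(t,\zeta)$ and convex in $\zeta$. We assume the following, for a constant $K_0$ and an integer $N$.

**(L1)** $L_t(0)\le K_0$, and on $\operatorname{dom}L_t$ one has $|z|\le K_0$ and $1+|\zeta|^2\le K_0L_t(\zeta)$.

**(L2)** $L_{t'}(\zeta)\le L_t(\zeta)+K_0(t'-t)(1+|\zeta|^2)$ for $t\le t'$. In particular, the domains increase with time.

**(L3)** $\operatorname{dom}L_t$ is the union of $N$ polyhedra, each given by $N$ linear inequalities. On each of them $L_t$ agrees with a convex polynomial of degree at most two whose coefficients are bounded by $K_0$.

**Theorem 4.1.** *Let $\bar\zeta$ be an arc on $[0,\sigma]$ with $\bar z_0=0$ and $\int_0^\sigma L_t(\bar\zeta_t)\,dt<\infty$. Suppose that $|\bar z_t-\bar z_\sigma|\le K_0(\sigma-t)$ for all $t$, and that*
$$\int_0^\sigma L_t(\zeta_t)\,dt+K_0|z_\sigma-\bar z_\sigma|\ \ge\ \int_0^\sigma L_t(\bar\zeta_t)\,dt\tag{4.1}$$
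*for every arc with $z_0=0$. Then $\bar\zeta$ is essentially bounded on $[0,\sigma/2]$.*

We need three finite-dimensional lemmas. The first takes the place of strong convexity.

**Lemma 4.2.** *For every $\Gamma>0$ there is $\Gamma'$, independent of $t$, with this property. If $\zeta,\zeta'\in\operatorname{dom}L_t$ and*
$$\tfrac12L_t(\zeta)+\tfrac12L_t(\zeta')-L_t(\tfrac12\zeta+\tfrac12\zeta')\le\Gamma,$$
*then $\sqrt{L_t}$ varies by at most $\Gamma'$ on the segment $[\zeta,\zeta']$.*

**Proof.** Put $d=\zeta'-\zeta$, $\gamma(\theta)=L_t(\zeta+\theta d)$, $\Delta=\gamma(1)-\gamma(0)$ and $S=\max_{[0,1]}\sqrt\gamma$. The function $e(\theta)=\gamma(0)+\theta\Delta-\gamma(\theta)$ is concave, vanishes at $0$ and $1$, and has $e(\frac12)\le\Gamma$. Hence $0\le e\le2\Gamma$. By (L1), $1\le KS$, and $d$ and all points of the segment have norm at most $KS$.

One of the $N$ polyhedra contains a subsegment $|\theta-\theta_0|\le\varepsilon$, where $\varepsilon=1/(2N)$. Let its polynomial have Hessian $\Xi\ge0$ and linear coefficient $a$. Taking a second difference gives $\varepsilon^2d\cdot\Xi d\le4\Gamma$. By the Cauchy–Schwarz inequality for $\Xi$,
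$$|\gamma'(\theta_0)|=|(\zeta+\theta_0d)\cdot\Xi d+a\cdot d|\le KS.$$
Now $2\varepsilon\gamma'(\theta_0)=\gamma(\theta_0+\varepsilon)-\gamma(\theta_0-\varepsilon)$, which differs from $2\varepsilon\Delta$ by at most $2\Gamma$. Thus $|\Delta|\le KS$, and $S^2-\gamma(\theta)\le KS$ for all $\theta$. Dividing by $S+\sqrt{\gamma(\theta)}$ finishes the proof. □

The second lemma is the known lexicographic separation theorem; see [9]. It will take the place of a multiplier.

**Lemma 4.3.** *Let $C^-$ and $C^+$ be disjoint convex sets in $\mathbb R^j$. There are affine functions $\alpha_1,\dots,\alpha_{j+1}$ such that the convex set $\Sigma$, consisting of the points where they do not all vanish and the first nonzero one is positive, contains $C^-$ and misses $C^+$.*

**Proof.** If one set is empty, as it must be when $j=0$, take $\alpha_1=\pm1$. Otherwise take a nonconstant $\alpha_1$ that is $\ge0$ on $C^-$ and $\le0$ on $C^+$, and apply induction within the hyperplane $\alpha_1=0$. □

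The third lemma uses two standard facts [10, Ch. 2]. Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic function of $R$ is, as $R\to\infty$, either eventually zero or asymptotic to a nonzero multiple of a rational power of $R$.

**Lemma 4.4.** *Let $S\subset\mathbb R^j\times(0,1]\times\mathbb R$ be semialgebraic, with fibers $S_{a,h}\subset\mathbb R$, and let $\Gamma>0$. Call a parameter $a$ good if every $S_{a,h}$ is nonempty and*
$$|r-r'|\le\Gamma\quad\text{for } r\in S_{a,h},\ r'\in S_{a,h'},\ h/2\le h'\le h\le1.$$
*Then the diameter of $\bigcup_hS_{a,h}$ is bounded uniformly over all good $a$.*

**Proof.** The good parameters form a semialgebraic set, which we may assume nonempty. For $R\ge1$, let $\Omega(R)$ be the supremum of $|r-r'|$ over good $a$, $r\in S_{a,h}$, $r'\in S_{a,h'}$ and $h/R\le h'\le h\le1$. This function is semialgebraic and nondecreasing. Chaining gives $\Omega(R)\le\Gamma(1+\log_2R)$. It cannot grow like a positive power, so it is bounded. □

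**Proof of Theorem 4.1.** Put $\Lambda=\int_0^\sigma(1+|\bar\zeta_t|^2)\,dt$, which is finite by (L1). For $0<h\le1$, let $\chi_h(r)=h^{-1}e^{-r/h}$, a probability density on $[0,\infty)$.

*Step 1. Comparison arcs.* Let $a\in[0,\sigma)$, and let $\zeta=(z,w)\in\operatorname{dom}L_a$ satisfy $z+hM\zeta=\bar z_a$. For $a\le t\le\sigma$ define
$$\tilde\zeta_t=e^{-(t-a)/h}\zeta+\int_a^t\chi_h(t-r)\bar\zeta_r\,dr.\tag{4.2}$$
Its derivative is $(\bar\zeta-\tilde\zeta)/h$. It follows that $\eta=\bar z-\tilde z-hM\tilde\zeta$ satisfies $\dot\eta=-\eta/h$, with $\eta_a=0$. Thus
$$\tilde z_t+hM\tilde\zeta_t=\bar z_t,\tag{4.3}$$
and $\tilde\zeta$ is an arc.

The weights in (4.2) have total mass one. Apply Jensen's inequality to $L_t$, use (L2) to move each term back to its own time, and integrate over $a\le t\le b$. For $a<b\le\sigma$ this gives
$$\int_a^b[L_t(\tilde\zeta_t)-L_t(\bar\zeta_t)]\,dt\le hL_a(\zeta)-h\int_a^b\chi_h(b-r)L_r(\bar\zeta_r)\,dr+K_0h\big[h(1+|\zeta|^2)+\Lambda\big].\tag{4.4}$$

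*Step 2. Separating past from future.* Fix $\tau\in(0,\sigma/2]$. All constants below are independent of $\tau$ and $h$.

Let $C^-$ consist of the pairs $(z_\tau,\alpha)$ such that $\zeta$ is an arc on $[0,\tau]$ with $z_0=0$ and
$$\alpha>\int_0^\tau[L_t(\zeta_t)-L_t(\bar\zeta_t)]\,dt.$$
Let $C^+$ consist of the pairs $(z_\tau,\alpha)$ such that $\zeta$ is an arc on $[\tau,\sigma]$ and
$$-\alpha\ge\int_\tau^\sigma[L_t(\zeta_t)-L_t(\bar\zeta_t)]\,dt+K_0|z_\sigma-\bar z_\sigma|.$$
These subsets of $\mathbb R^{n+1}$ are convex, and they are disjoint by (4.1). Let $\Sigma$ separate them as in Lemma 4.3.

Extend $\bar\zeta$ by zero to negative times, and set
$$\zeta^h=\int_0^\infty\chi_h(r)\bar\zeta_{\tau-r}\,dr,\qquad\mu^h=\int_0^\infty\chi_h(r)L_\tau(\bar\zeta_{\tau-r})\,dr.$$
By Jensen's inequality, (L2) and the bound $r\chi_h(r)\le1$,
$$L_\tau(\zeta^h)\le\mu^h\le\int_0^\tau\chi_h(\tau-r)L_r(\bar\zeta_r)\,dr+K_0(1+\Lambda).\tag{4.5}$$
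The point $\zeta^h=(z^h,w^h)$ is the value at $\tau$ of the arc (4.2) with $a=0$ and $\zeta=0$. By (4.3) and the bound $h\chi_h\le1$, it belongs to the convex set
$$Z_h=\{\zeta\in\operatorname{dom}L_\tau:\ z+hM\zeta=\bar z_\tau,\ \ h|\zeta|^2\le\Lambda\}.$$

For a large enough constant $\Gamma$, inequality (4.4) on $[0,\tau]$ and (4.5) now give
$$\alpha\ge h(\Gamma-\mu^h)\quad\Longrightarrow\quad(z^h,\alpha)\in C^-\subset\Sigma.\tag{4.6}$$

Next take any $\zeta\in Z_h$ and use (4.2) with $a=\tau$. Then
$$|\tilde z_\sigma-\bar z_\sigma|\le2K_0e^{-\sigma/(2h)}+K_0h\le Kh.$$
After $\Gamma$ is enlarged, (4.4) on $[\tau,\sigma]$ shows that $(z,\alpha)\in C^+$ for all $\alpha\le-h(\Gamma+L_\tau(\zeta))$. Hence
$$\zeta\in Z_h,\quad(z,\alpha)\in\Sigma\quad\Longrightarrow\quad\alpha>-h(\Gamma+L_\tau(\zeta)).\tag{4.7}$$

*Step 3. Comparing neighboring scales.* Together, (4.6) and (4.7) give $\mu^h<L_\tau(\zeta^h)+2\Gamma$. If $h/2\le h'\le h$, then $2\chi_h-\chi_{h'}$ is a probability density. Let $\zeta'$ be the average of $\bar\zeta_{\tau-r}$ with respect to it. Then $\zeta^h=\frac12\zeta^{h'}+\frac12\zeta'$, and
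$$\tfrac12L_\tau(\zeta^{h'})+\tfrac12L_\tau(\zeta')\le\mu^h<L_\tau(\zeta^h)+2\Gamma.$$
Lemma 4.2 yields
$$\big|\sqrt{L_\tau(\zeta^{h'})}-\sqrt{L_\tau(\zeta^h)}\big|\le\Gamma'.\tag{4.8}$$

Now introduce
$$Y_h=\{\zeta\in Z_h:\ (z,\ h(\Gamma-L_\tau(\zeta)))\in\Sigma\}.$$
This set contains $\zeta^h$, by (4.5) and (4.6). Given $\zeta\in Y_h$, take the midpoint of the two points of $\Sigma$ associated with $\zeta$ and $\zeta^h$, and apply (4.7) to it. We get
$$\tfrac12L_\tau(\zeta)+\tfrac12L_\tau(\zeta^h)-L_\tau(\tfrac12\zeta+\tfrac12\zeta^h)<2\Gamma.$$
By Lemma 4.2 again,
$$\big|\sqrt{L_\tau(\zeta)}-\sqrt{L_\tau(\zeta^h)}\big|\le\Gamma'\quad\text{for all }\zeta\in Y_h.\tag{4.9}$$

*Step 4. Comparing all scales.* Let $a(\tau)$ list the coefficients of the polyhedra $\Pi_i$ and polynomials $\phi_i$ that describe $L_\tau$, the vector $\bar z_\tau$, and the coefficients of the $n+2$ affine functions that describe $\Sigma$. A number $r\ge0$ is a value of $\sqrt{L_\tau}$ on $Y_h$ exactly when there are $i$ and $\zeta$ with
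$$\zeta\in\Pi_i,\quad r^2=\phi_i(\zeta),\quad z+hM\zeta=\bar z_\tau,\quad h|\zeta|^2\le\Lambda,\quad(z,h(\Gamma-r^2))\in\Sigma.$$
These sets of values are therefore the fibers $S_{a(\tau),h}$ of one semialgebraic set $S$, which does not depend on $\tau$. No regularity of the map $\tau\mapsto a(\tau)$ is needed.

By (4.8) and (4.9), every $a(\tau)$ is good for the constant $3\Gamma'$. Lemma 4.4 gives
$$\sqrt{L_\tau(\zeta^h)}\le\sqrt{L_\tau(\zeta^1)}+K\qquad(0<h\le1).$$
The right side is bounded in $\tau$ by (4.5). So $|\zeta^h|\le K$ by (L1). Finally, $\zeta^h\to\bar\zeta_\tau$ as $h\downarrow0$ at every Lebesgue point $\tau$. □

## 5. Analysis Near a Regular Time

To arrange (L2) we shall subtract an analytic solution of the constraints. The idea of finding such a germ by solving inequalities between Laplace transforms is familiar from the theory of linear complementarity systems [11].

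**Lemma 5.1.** *Let $b_t$ and $g_t$ be analytic on $[0,\delta]$. Suppose that $(x,u)$, with $u\in\mathcal L^1$, satisfies*
$$\dot x_t=Ax_t+Bu_t+b_t,\qquad Gx_t+Hu_t\ge g_t\qquad\text{a.e. on }[0,\delta].$$
*Then an analytic pair $(x^0,u^0)$ with $x^0_0=x_0$ satisfies the same relations on some interval $[0,\delta']$, $\delta'>0$.*

**Proof.** Write $\widehat\phi(h)=h^{-1}\int_0^\delta e^{-t/h}\phi_t\,dt$. If $\phi$ is analytic, then as $h\downarrow0$ this has the asymptotic expansion $\phi^\sharp=\sum_j\phi^{(j)}(0)h^j$. The formal series that come from analytic germs are exactly those with coefficients $O(K^jj!)$ for some $K$. This class is closed under addition, multiplication by convergent power series, and division by $h$ when the constant term vanishes.

Let $\tilde x$ be the trajectory from $x_0$ with zero control. Put $y=x-\tilde x$, $r=g-G\tilde x$, and
$$T(h)=H+hG(I-hA)^{-1}B.$$
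Integration by parts gives $(I-hA)\widehat y=hB\widehat u-e^{-\delta/h}y_\delta$. Since $Gy+Hu\ge r$, we have for small $h$
$$T(h)\widehat u(h)\ge\gamma(h):=\widehat r(h)+e^{-\delta/h}G(I-hA)^{-1}y_\delta.$$
The function $\gamma$ has the expansion $r^\sharp$.

Let $\eta(h)$ be the solution of least norm of $T(h)\eta\ge\gamma(h)$. Then $|\eta(h)|\le|\widehat u(h)|=o(1/h)$. This solution lies in the span of the active rows. So for some set $J$ of linearly independent active rows, possibly empty,
$$\eta(h)=T_J(h)^*\big(T_J(h)T_J(h)^*\big)^{-1}\gamma_J(h).$$
Fix a set $J$ that occurs along a sequence $h_\nu\downarrow0$. The matrix on the right is rational in $h$. Along this sequence, $\eta$ therefore has as its expansion the formal Laurent series $\eta^\sharp=T_J^*(T_JT_J^*)^{-1}r_J^\sharp$.

The bound $o(1/h)$ excludes negative powers. By the closure properties above, $\eta^\sharp=(u^0)^\sharp$ for an analytic germ $u^0$. Let $x^0$ be its trajectory from $x_0$. The slack $Gx^0+Hu^0-g$ has the series $T\eta^\sharp-r^\sharp$, which is the expansion along $h_\nu$ of a nonnegative vector. So each component of the slack either vanishes identically or has a positive leading Taylor coefficient. □

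**Proof of Theorem 3.1.** We treat the right side; the left follows by the same argument with time reversed. Take $t^*=0$. Let $(\bar x,\bar u,\bar u_e)$ be optimal, and let $E$ and $\delta$ be as in Definition 2.3.

*Step 1. Making the constraints relax with time.* Apply Lemma 5.1 to $(\bar x,\bar u)$ and the inequalities (2.2), adjoining the reversed inequalities for $i\in E$. After shrinking $\delta$, we have an analytic pair $(x^0,u^0)$ on $[0,\delta]$ with $x^0_0=\bar x_0$. Its slack $s^0$ is nonnegative, and the components in $E$ vanish.

Each component of $s^0$ is either positive at $0$ or nondecreasing near $0$. So we can choose $\kappa\ge0$ and shrink $\delta$ again so that $\beta_t=e^{\kappa t}s^0_t$ is nondecreasing. In the variables
$$\zeta_t=(z_t,w_t)=e^{\kappa t}(x_t-x^0_t,\ u_t-u^0_t),$$
the dynamics and the constraints become
$$\dot z_t=M\zeta_t:=(A+\kappa I)z_t+Bw_t,\qquad Gz_t+Hw_t+\beta_t\ge0.\tag{5.1}$$
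The optimal process has $\bar z_0=0$.

*Step 2. Eliminating the forced constraints.* We use the controlled invariant subspace construction of geometric control theory. Let $W$ be the smallest subspace of $\mathbb R^{n+k}$ such that every feasible process has $\zeta_t\in W$ a.e. on $(0,\delta)$. It exists because this property is preserved by finite intersections. Let $W_0$ be the projection of $W$ on $\mathbb R^n$, and let $W_1=\{w:(0,w)\in W\}$.

Every feasible process has $z_t\in W_0$ throughout $[0,\delta]$, and hence $M\zeta_t\in W_0$ a.e. Minimality gives $MW\subset W_0$. It also gives $(Gz+Hw)_i=0$ on $W$ for $i\in E$, so arcs in $W$ satisfy the constraints in $E$ automatically.

Choose a linear map $F$ with $(z,Fz)\in W$ for all $z\in W_0$. The arcs in $W$ are exactly the functions $\zeta=(z,Fz+\omega)$ that solve
$$\dot z_t=\hat Az_t+B\omega_t,\qquad z_t\in W_0,\quad\omega_t\in W_1,\tag{5.2}$$
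where $\hat Az=M(z,Fz)$. Since $\hat AW_0\subset W_0$ and $BW_1\subset W_0$, this is an unconstrained linear system on $W_0$. Let $\mathcal R$ be its reachable subspace.

*Step 3. Creating a margin on a short interval.* By Definition 2.3(ii), there are a feasible process $\zeta^*$ and a Lebesgue point $t'\in(0,\delta)$ of its control $\omega^*$ at which all constraints outside $E$ are strict. Let $I'=[t',t'+\varepsilon]\subset(0,\delta)$, with $\varepsilon\le1$.

The entries of $e^{-t\hat A}$ satisfy a monic scalar differential equation with constant coefficients. Let $\mathcal X$ be the space of $W_1$-valued solutions of that equation. Uniformly in $\varepsilon$,
$$\max_{I'}|\pi|^2\le K\varepsilon^{-1}\int_{I'}|\pi_t|^2dt\qquad(\pi\in\mathcal X).\tag{5.3}$$
Indeed, rescaling $I'$ to $[0,1]$ produces monic equations whose coefficients lie in a compact set. For such equations, the maximum norm and the $\mathcal L^2$ norm of a solution are both uniformly equivalent to the norm of its initial data.

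Let $\pi$ be the orthogonal projection of $\omega^*-\omega^*_{t'}$ on $\mathcal X$ in $\mathcal L^2(I')$. This makes sense by Lemma 2.4. Since $t'$ is a Lebesgue point,
$$\int_{I'}|\pi_t|^2dt=\int_{I'}\pi_t\cdot(\omega^*_t-\omega^*_{t'})\,dt\le o(\varepsilon)\max_{I'}|\pi|.$$
By (5.3), $\max_{I'}|\pi|\to0$ as $\varepsilon\downarrow0$.

Replace $\omega^*$ on $I'$ by $\omega^*_{t'}+\pi$. By orthogonality, $\int_{I'}e^{-t\hat A}B\omega^*_t\,dt$ is unchanged, and hence so is the state at $t'+\varepsilon$. On $I'$ the modified arc tends uniformly to $\zeta^*_{t'}$ as $\varepsilon\downarrow0$. For small $\varepsilon$ we thus obtain a feasible process that is bounded on $I'$ and satisfies the constraints outside $E$ there with a uniform margin.

Fix an interior point $\sigma$ of $I'$ at which $\bar z$ is differentiable. System (5.2) can steer any $d\in\mathcal R$ at time $\sigma$ to $0$ at time $t'+\varepsilon$, with state and control bounded by $K|d|$. For small $d$, adding this motion to the modified process preserves the constraints and keeps the cost finite. So $\varphi_\sigma<\infty$ near $0$ in $\mathcal R$, and Lemma 3.3 applies.

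*Step 4. Applying the averaging estimate.* Choose $R>\max_{[0,\sigma]}\|\bar z_t\|_\infty$ and a large constant $K_1$. For $0\le t\le\sigma$ define
$$L_t(\zeta)=f_t\big((x^0_t,u^0_t)+e^{-\kappa t}\zeta\big)+K_1\qquad\text{if }\zeta\in W\text{ and }\|z\|_\infty\le R,$$
and $L_t(\zeta)=\infty$ otherwise.

By (5.1), the domains contain $0$ and increase with $t$. Lemma 2.4 gives (L1). The decomposition of the fixed function $\rho_{V,Q}$ gives (L3). It also gives
$$|\rho_{V,Q}(r)-\rho_{V,Q}(r')|\le K(1+|r|+|r'|)\,|r-r'|\qquad\text{on }\operatorname{dom}\rho_{V,Q}.$$
Together with the Lipschitz continuity of $x^0,u^0,c,p,q,P$, this yields (L2).

Every arc in $W$ with $z_0=0$ has $z_\sigma-\bar z_\sigma\in\mathcal R$, so Lemma 3.3 gives (4.1). Differentiability at $\sigma$ gives $|\bar z_t-\bar z_\sigma|\le K(\sigma-t)$. By Theorem 4.1, $\bar u$ is essentially bounded on $[0,\sigma/2]$. □

## 6. Limits of the Reduction

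In the following examples the interval is $[0,1]$, the initial state is zero, $U=\mathbb R^k$ and $P=I$. The path constraints are enforced by taking $V$ to be a nonnegative orthant and $Q=0$. Dual finiteness holds, so optimal controls exist by Theorem 2.1(a).

**Theorem 6.1.** *For every $\beta>2$ there is such a problem, with constant data, seven states and four controls, whose optimal control is not in $\mathcal L^\beta$ and for which*
$$\min(\mathcal P^1)<\min(\mathcal P^\infty)<\infty.$$

**Proof.** We first construct a self-similar chattering arc of the kind discovered by Fuller [12]. Let $r>2$ solve $r+1/r=\nu$, where $\nu=1+\sqrt5$, and let $\lambda=r^2$. Define
$$\xi(t)=\tfrac12t^2-\frac{2\lambda}{\lambda+1}\,t+\frac{\lambda^2}{\lambda^2+1}\qquad(1\le t\le\lambda).$$
One checks that $\xi(\lambda)=-\lambda^2\xi(1)$ and $\dot\xi(\lambda)=-\lambda\dot\xi(1)$. So the rule $\xi(\lambda t)=-\lambda^2\xi(t)$ extends $\xi$ to a $C^1$ function on $[0,\infty)$ with $\xi(0)=\dot\xi(0)=0$. It has $\ddot\xi=(-1)^j$ on $I_j=(\lambda^{-j},\lambda^{1-j})$.

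We have
$$\xi(r)/r^2=\tfrac12-2/\nu+1/(\nu^2-2)=0.$$
The other root of the quadratic is less than $1$, since the product of the roots is less than $2$. Hence $\operatorname{sgn}\xi(t)=\ddot\xi(t/r)$ a.e. The function $\psi(t)=r^2\xi(t/r)$ therefore satisfies
$$\ddot\psi=\operatorname{sgn}\xi,\qquad\ddot\xi=-\operatorname{sgn}\psi\qquad\text{a.e.}$$

Choose $\theta$ with $\lambda^{3/2}<\theta<\lambda^{2-1/\beta}$. The problem is to minimize $\frac12\int_0^1|u|^2dt-y_2(1)$ subject to
$$\ddot x=u_1,\qquad\dot z=u_2,\qquad\ddot y_1=u_3,\qquad\ddot y_2=u_4,$$
$$|u_1|\le1,\quad|x|\le u_2,\quad|\dot y_1|\le1+u_1,\quad|\dot y_2|\le1-u_1,\quad y_1\le\theta y_2,\quad y_2\le\theta y_1,$$
$$x(1)=\xi(1),\qquad\dot x(1)=\dot\xi(1),\qquad z(1)=\int_0^1|\xi|\,dt.$$

For any feasible process, two integrations by parts give
$$0\le\int_0^1(\psi u_1+|\psi|)\,dt=\int_0^1\psi(\ddot x-\ddot\xi)\,dt=\int_0^1\ddot\psi(x-\xi)\,dt\le\int_0^1(u_2-|\xi|)\,dt=0.$$
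So $u_1=\ddot\xi$, $x=\xi$ and $u_2=|\xi|$. The two bounds on $u_1$ are thus forced alternately on the intervals $I_j$. It follows that $y_1$ is constant on $I_j$ for odd $j$, and $y_2$ is constant on $I_j$ for even $j$.

The last two path constraints imply that $y\ge0$, and that $Y=\max(y_1,y_2)$ grows by a factor of at most $\theta$ across each $I_j$. If $u\in\mathcal L^\beta$, Hölder's inequality gives $Y(t)\le Kt^{2-1/\beta}$. Then
$$\max_{[\lambda^{-j},1]}Y\le K\theta^j\lambda^{-j(2-1/\beta)}\to0.$$
So the only feasible process with $u\in\mathcal L^\beta$ is the one with $y\equiv0$. Its control is bounded. Call its cost $J_0$.

Now, on each $I_j$ with $j\ge1$, hold the constant coordinate at $\varepsilon\theta^{-j}$. Raise the other from $\varepsilon\theta^{-j-1}$ to $\varepsilon\theta^{1-j}$ along the cubic with zero slope at both ends. These pieces fit together, and on $I_j$
$$|\dot y|\le K\varepsilon(\lambda/\theta)^j,\qquad\int_{I_j}|\ddot y|^2dt\le K\varepsilon^2(\lambda^3/\theta^2)^j.$$
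For small $\varepsilon>0$ this process is feasible, and its cost is at most $J_0+K\varepsilon^2-\varepsilon<J_0$. □

So properties (a)–(d) cannot simply be omitted from Theorem 3.2. We do not know whether a similar example exists with two or three controls.

The restrictions on time dependence cannot be dropped either. Both examples below have one control and one constraint, and the constraint can be satisfied strictly for all $t>0$.

**Example 6.2** (a constraint matrix affine in $t$). Minimize $\frac12\int_0^1u^2dt-y(1)$ subject to $\ddot y=u$ and $t\dot y\le\frac74y$. The trajectory $y=-t^2$ is strictly feasible for $t>0$. The constraint says that $t^{-7/4}y$ is nonincreasing. For bounded $u$ this function tends to $0$ as $t\downarrow0$, so $y\le0$ and the cost is nonnegative. But $y=\varepsilon t^{7/4}$ has negative cost for small $\varepsilon>0$. The optimal control is therefore unbounded.

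**Example 6.3** (a right-hand side of class $C^{n-1}$). Minimize $\frac12\int_0^1u^2dt$ subject to $y^{(n)}=u$ and $y\ge t^{n-1/4}$. The trajectory $y=2t^{n-1/4}$ has finite cost and is strictly feasible for $t>0$. No bounded control is feasible, since it would give $y=O(t^n)$. Thus no fixed finite order of smoothness can replace analyticity in all state dimensions.
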